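# Nonlinear Error Bounds via a Proximal Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the characterizations, due to Azé and Corvellec, of nonlinear local and global error bounds for lower semicontinuous functions on complete metric spaces. The assumptions and constants are theirs: the modulus is positive and continuous, its reciprocal is integrable at zero, and it need not be monotone. Necessity is read from a formula expressing the strong slope through distances to sublevel sets. Sufficiency follows from the same formula and one inequality, which defines an inexact proximal iteration. No variational principle or linear error bound theorem is invoked.

**Keywords** Nonlinear error bounds · Strong slope · Kurdyka–Łojasiewicz inequality · Proximal iteration

**Mathematics Subject Classification** 49J53 · 49J52 · 90C30

## 1 Introduction

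In [1, Theorems 4.1 and 4.2], Azé and Corvellec consider a lower semicontinuous function $f$ on a complete metric space. They show that a lower bound on the strong slope, given by a suitable continuous function of the value of $f$, is equivalent to a family of nonlinear error bounds. Their proof of sufficiency starts from Ekeland's variational principle [2], derives linear error bounds, and transfers these by a chain rule for the slope. Necessity in the linear case has its own sequential argument.

The shortest route we know in the literature has the same parts. Its linear step is Ioffe's Basic Lemma [3], in the concise forms of Drusvyatskiy, Ioffe and Lewis [4, Theorem 5.1] or Cuong and Kruger [5, Proposition 3.1]. These arguments are brief because they leave the use of completeness to Ekeland's principle.

Here we prove both theorems from the definitions, with two simplifications. First, the strong slope can be computed from distances to sublevel sets. Written in this way, the slope condition is the infinitesimal form of the error bound, and necessity is immediate. Second, sufficiency tolerates an additive error. We may therefore replace the ordering argument behind the variational principle by repeated approximate minimization over one fixed set. Summing the defining inequality shows that the iterates converge, and passing to the limit in it bounds the slope at their limit.

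Section 2 fixes the notation and gives the slope formula. Section 3 contains the iteration, and Sect. 4 deduces the two theorems. These three sections rely on no cited result. In Sect. 5, we compare the proof with earlier ones and extend the sufficient conditions to positive measurable moduli with integrable reciprocal.

## 2 Basic Notations and a Formula for the Slope

In all that follows, $(X,d)$ is a metric space and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. Open and closed balls are written $B_r(x)$ and $B_r[x]$. We put $[f\le c]:=\{x: f(x)\le c\}$ and $[a<f<b]:=\{x:a<f(x)<b\}$, and agree that $d(x,\emptyset)=+\infty$ and $p/(+\infty)=0$ for real $p$.

When $f(x)$ is finite, the *strong slope* [6] is $|\nabla f|(x):=0$ if $x$ is a local minimum point, and otherwise

$$|\nabla f|(x):=\limsup_{y\to x}\frac{f(x)-f(y)}{d(x,y)}.$$

Sublevel sets are closed, so $d(x,[f\le s])>0$ whenever $s<f(x)$.

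**Lemma 2.1** *If $t:=f(x)$ is finite, then*

$$|\nabla f|(x)=\limsup_{s\uparrow t}\frac{t-s}{d(x,[f\le s])}.\tag{1}$$

*Proof* For $\kappa,\eta>0$, the following are equivalent:

(i) $t-f(y)\le\kappa\, d(x,y)$ for every $y\in B_\eta(x)$;

(ii) $t-s\le\kappa\, d(x,[f\le s])$ for every $s\in\,]t-\kappa\eta,t[$.

Indeed, each fails exactly when there are $y\in X$ and a real $s\ge f(y)$ with $\kappa\, d(x,y)<t-s<\kappa\eta$. The two sides of (1) are the infima of those $\kappa>0$ for which (i), respectively (ii), holds with some $\eta>0$. □

**Notation 2.1** Fix $-\infty<a<b\le+\infty$. As in [1], $\Phi_{b-a}$ is the class of continuous $\alpha:\,]0,b-a[\,\to\,]0,+\infty[$ for which

$$\varphi_\alpha(t):=\int_0^t\frac{ds}{\alpha(s)}$$

is finite on $[0,b-a[$. For such an $\alpha$, we abbreviate $\psi(t):=\varphi_\alpha(t-a)$. This function is continuous and increasing on $[a,b[$.

For $t\in\,]a,b[$, the quotient $(\psi(t)-\psi(s))/(t-s)$ tends to the positive number $1/\alpha(t-a)$ as $s\uparrow t$. Hence (1) gives

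$$\frac{|\nabla f|(x)}{\alpha(f(x)-a)}=\limsup_{s\uparrow f(x)}\frac{\psi(f(x))-\psi(s)}{d(x,[f\le s])}\quad\text{for every }x\in[a<f<b].\tag{2}$$

## 3 The Error Bound at a Given Point

**Proposition 3.1** *Let $X$ be complete, $f$ be lower semicontinuous, and $\alpha\in\Phi_{b-a}$. Let $a\le c<f(x)<b$, and put $D:=d(x,[f\le c])\in\,]0,+\infty]$. Assume that*

$$|\nabla f|(z)\ge\alpha(f(z)-a)\quad\text{whenever } d(x,z)<D \text{ and } c<f(z)\le f(x).\tag{3}$$

*Then $D\le\psi(f(x))-\psi(c)$.*

*Proof* On the closed set $Y:=[f\le f(x)]$, define

$$g(y):=\psi(\max\{f(y),c\})-\psi(c).$$

Since $\psi$ is continuous and nondecreasing, $g$ is finite, nonnegative and lower semicontinuous. Suppose that $g(x)<D$, and fix $\lambda\in\,]0,1[$ and $\varepsilon>0$ with $g(x)+\varepsilon<\lambda D$.

Starting from $x_0:=x$, let $x_n\in Y$ minimize $g+\lambda d(x_{n-1},\cdot)$ up to $2^{-n}\varepsilon$, for $n\ge1$:

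$$g(x_n)+\lambda d(x_{n-1},x_n)\le g(y)+\lambda d(x_{n-1},y)+2^{-n}\varepsilon\quad\text{for every }y\in Y.\tag{4}$$

Taking $y:=x_{n-1}$ in (4) and summing, we get

$$\lambda\sum_{n\ge1}d(x_{n-1},x_n)\le g(x)+\varepsilon<\lambda D.$$

Thus $(x_n)$ converges to some $z\in Y$ with $d(x,z)<D$. By the definition of $D$, we have $f(z)>c$. Letting $n\to\infty$ in (4), with $y$ fixed, we get

$$g(z)\le g(y)+\lambda d(z,y)\quad\text{for every }y\in Y.\tag{5}$$

For $s\in[c,f(z)[$, applying (5) to all $y\in[f\le s]\subset Y$ yields

$$\psi(f(z))-\psi(s)\le\lambda\, d(z,[f\le s]).\tag{6}$$

By (2), $|\nabla f|(z)\le\lambda\,\alpha(f(z)-a)$, which contradicts (3). □

**Remark 3.1** Working at a given point and truncating at the level $c$ go back to Ioffe's Basic Lemma [3]. The argument by contradiction in the ball of radius $D$ is as in [5, Proposition 3.1]. Composition with $\varphi_\alpha$ and restriction to $[f\le f(x)]$ are taken from [1]. The inequality $\ge$ in (1) is in substance the argument of [7, Proposition 2.1].

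Proximal iterations with summable errors are classical; see Rockafellar [8]. Attouch and Soubeyran [9] study such iterations with general costs to move, in connection with Ekeland's principle. We claim no novelty for the iteration itself, or for the elementary identity (1). Our contribution is the proof obtained by combining them.

## 4 Characterization of Nonlinear Error Bounds

The next two statements are [1, Theorems 4.1 and 4.2], with the same assumptions and radii. Both concern the inequality

$$\varphi_\alpha(f(x)-a)\ge\varphi_\alpha(c-a)+d(x,[f\le c]),\tag{7}$$

which is the conclusion of Proposition 3.1.

**Theorem 4.1** (Local error bound) *Suppose that $X$ is complete and $f$ is lower semicontinuous. Given $-\infty<a<b\le+\infty$, $\alpha\in\Phi_{b-a}$ and $\bar x\in[f\le a]$, consider, for $r,\rho>0$, the properties:*

(a) *$|\nabla f|(x)\ge\alpha(f(x)-a)$ for every $x\in B_r(\bar x)\cap[a<f<b]$;*

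(b) *inequality (7) holds for every $c\in[a,b[$ and $x\in B_\rho[\bar x]\cap[c<f<b]$.*

*Then* (a) *implies* (b) *with $\rho=r/2$, and* (b) *implies* (a) *with $r=\rho$.*

*Proof* (a) ⇒ (b): Let $c$ and $x$ be as in (b), with $\rho=r/2$. Since $\bar x\in[f\le c]$, we have $D:=d(x,[f\le c])\le d(x,\bar x)\le r/2$. Hence $B_D(x)\subset B_r(\bar x)$, and Proposition 3.1 applies.

(b) ⇒ (a): Let $x\in B_\rho(\bar x)\cap[a<f<b]$. By (7), the quotient on the right of (2) is at least $1$ for every $s\in[a,f(x)[$. □

**Theorem 4.2** (Global error bound) *Suppose that $X$ is complete and $f$ is lower semicontinuous. Given $-\infty<a<b\le+\infty$ with $[a<f<b]\ne\emptyset$, and $\alpha\in\Phi_{b-a}$, these two properties are equivalent:*

(a) *$|\nabla f|(x)\ge\alpha(f(x)-a)$ for every $x\in[a<f<b]$;*

(b) *$[f\le a]\neq\emptyset$, and (7) holds for every $c\in[a,b[$ and $x\in[c<f<b]$.*

*Proof* (a) ⇒ (b): Proposition 3.1 gives (7). With $c=a$ and any $x\in[a<f<b]$, it shows that $d(x,[f\le a])$ is finite, so $[f\le a]\ne\emptyset$.

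(b) ⇒ (a): This follows from (2), as above. □

## 5 A Comparison and an Extension

**Remark 5.1** Inequality (5) is Ekeland's inequality in nonstrict form, so the lines from (4) to (5) prove the part of the variational principle that is needed. The usual proof of that principle, of which [10, Sect. 3.2] is a concise recent account, orders the space by

$$y\preceq u\iff g(y)+\lambda d(u,y)\le g(u).$$

One checks that the lower sections are closed and nested, picks each iterate as an approximate minimizer in the section of its predecessor, and shows that the limit is minimal. Other proofs use transfinite recursion, also in [10], or orbits of a multifunction of admissible steps [11]. The second proof of [4, Theorem 5.1] avoids the principle, but uses compactness in Euclidean space.

In (4), the steps are subject to no admissibility constraint, and $g(x_n)$ need not decrease. There is thus no order to preserve in the limit and no minimality to prove. The price is the term $\varepsilon$ in the bound on $\lambda d(x,z)$, which the strict inequality $g(x)<D$ absorbs.

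The other saving is that (2) serves both implications. It takes the place of the two-part proof of the chain rule [1, Lemma 4.1] and of the sequential proof of necessity in [1, Theorem 3.2]. Since the limit in (2) is taken over levels, we never have to show that $f(y_n)\to f(x)$ along a sequence realizing the slope.

The iteration does not use the differentiability of $\psi$. This leads to the following complement, which is not needed for Theorems 4.1 and 4.2. We use the Vitali–Carathéodory theorem [12, Chap. 2] in this form: if $u:\mathbb R\to[0,+\infty[$ is Lebesgue integrable and $\int u<D$, there is a lower semicontinuous $h:\mathbb R\to[0,+\infty]$ with $h\ge u$ everywhere and $\int h<D$.

**Proposition 5.1** *Proposition 3.1 and the implications* (a) ⇒ (b) *of Theorems 4.1 and 4.2 remain true, with the other assumptions unchanged, for every Lebesgue measurable $\alpha:\,]0,b-a[\,\to\,]0,+\infty[$ such that $\varphi_\alpha$ is finite on $[0,b-a[$.*

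*Proof* It suffices to treat Proposition 3.1. Let $u(s):=1/\alpha(s-a)$ on $]c,f(x)]$, and $u:=0$ elsewhere. If the conclusion fails, then $\int u<D$, and we take $h$ as above.

The function $t\mapsto\int_c^t h$ is continuous, nondecreasing and less than $D$. Using it in place of $\psi$, the proof of Proposition 3.1 up to (6) gives $\lambda\in\,]0,1[$ and a point $z$ with $d(x,z)<D$ and $t:=f(z)\in\,]c,f(x)]$, such that

$$\int_s^t h\le\lambda\, d(z,[f\le s])\quad\text{for every }s\in[c,t[.$$

Fix $\mu\in\,]\lambda,1[$. By lower semicontinuity, $h>\mu/\alpha(t-a)$ near $t$. Lemma 2.1 then gives $|\nabla f|(z)\le(\lambda/\mu)\,\alpha(t-a)$, contrary to (3). □

**Remark 5.2** Proposition 5.1 includes the nondecreasing, possibly discontinuous moduli with integrable reciprocal that Corvellec and Motreanu treat in the global case [13, Theorem 6.1]. Necessity does not extend to all measurable moduli. Take $X=\mathbb R$, $f(x)=x$, $a=0$, $b=+\infty$, and $\alpha=1$ except that $\alpha(1)=2$. Then (7) holds for all $x>c\ge0$, while the slope inequality fails at $x=1$.

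## 6 Conclusions

The local and global characterizations of Azé and Corvellec follow, under their original assumptions, from identity (1) and iteration (4). Completeness is used once, to obtain the limit of a sequence of finite length. The derivative of $\varphi_\alpha$ is also used once, to pass from (1) to (2).
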